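\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Why Is Gauss-Newton Slow?\\ A Short Proof of the Logistic Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact curvature information does not guarantee fast optimization.
\citet{liu2025} proved that, on logistic regression with squared weights, every
convergent Gauss-Newton run from their initialization with non-increasing step
sizes has local contraction factor at least
$1-c\sqrt{\log d}\,\max\{1/\sqrt d,\sqrt d/\kappa\}$, where $d$ is the dimension
and $\kappa$ measures input imbalance.
We give a half-page proof of this theorem at full strength, with $c=80$.
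Their three-part divergence lemma is replaced by one observation: a sequence
confined to $[-M,M]$ takes no step longer than $2M$.
We also show that the factor $\sqrt{\log d}$ cannot be removed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The Gauss-Newton (GN) method rescales the gradient $g$ by a curvature matrix $H$,
taking steps
$\theta^{(t+1)}=\theta^{(t)}-\eta^{(t)}(H+\alpha I)^{-1}g$.
On a nondegenerate least-squares problem, one step with $\eta=1$ and $\alpha=0$
reaches the optimum. \citet{liu2025} showed that this speed can be lost on a
non-convex logistic problem, even with exact gradients and exact curvature.
Their main theorem says that the step sizes compatible with convergence from a
small initialization contract only slowly near the optimum. This is the lower
bound in their separation of GN from Adam.

Their proof follows the trajectory produced by a step size that is too large
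and shows that it escapes to infinity. How much of this trajectory does one
need to understand?

One number suffices. Let $M$ be the supremum over time of the magnitude of the
weight attached to the most frequent input. That weight never moves by more than
$2M$ in one step, which gives an inequality at every point it visits. If
$M\le\sqrt{\log d}$, the theorem is this inequality at the initial point.
Otherwise, it is the same inequality at $M$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\caption{The ingredients of the two proofs.}
\label{tab:compare}
\begin{tabular}{@{}p{2.4cm}p{7cm}p{5.6cm}@{}}
\toprule
 & \citet[Appendix B]{liu2025} & This paper (\S\ref{app:proof})\\
\midrule
Dynamics &
The first iterate is large; it meets two saturation conditions; these persist
and force geometric growth &
Every step has length at most $2M$\\
Curvature &
Pointwise bounds and monotonicity of a tail envelope &
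Pointwise bounds\\
Regularization &
Carried through the lemma and eliminated at the end &
Cancels in the step-length inequality\\
Constant &
Taken sufficiently large at three places &
$c=80$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:compare} compares the two arguments. Our contributions are:
\begin{itemize}
\item \textbf{A direct proof of the lower bound (\S\ref{sec:lower}, proved in
\S\ref{app:proof}).} It covers all the data distributions, schedules and
regularization levels of the original theorem. It uses no induction, no
auxiliary lemma and no outside result.
\item \textbf{Necessity of the logarithm (\S\ref{sec:tight}).} For
$\kappa\ge d$, a constant step size attains the bound up to the value of $c$.
The proof of the lower bound does not depend on this.
\end{itemize}

\subsection{Related work}

\paragraph{The logistic lower bound}
The closest work is \citet{liu2025}, whose proof is the only earlier one we know
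of. The problem and the theorem are theirs. So are two ideas that we keep: the
most frequent input limits the step size while the rarest one limits the rate,
and instability comes from the curvature being small both near zero and far from
it. What we change is the argument that turns these ideas into a bound. Testing
an inequality at the extreme value of a bounded sequence is a standard device,
familiar from maximum principles; we claim only its use here.

\paragraph{Step sizes and stability}
\citet{nar2018} bound the step sizes at which gradient descent can converge to a
given solution of a deep linear network. For logistic regression, large steps
accelerate gradient descent on separable data \citep{wu2024}, whereas on
non-separable data a locally stable step size can lead to a cycle
\citep{meng2024}. These results concern unpreconditioned updates. In the problem
below, the long steps come from dividing by a vanishing curvature.

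\paragraph{Convergence of Gauss-Newton}
\citet{martens2020} reviews the generalized GN matrix, its relation to the
natural gradient, and the role of damping. \citet{arbel2023} prove global
convergence of GN for over-parameterized one-hidden-layer networks in continuous
time, where no constraint on the step size arises.

\section{Preliminaries}
\label{sec:setup}

We use the setting of \citet[\S5]{liu2025}, in dimension
$d\ge2$.\footnote{This restriction is implicit in the original statement. For
$d=1$ the bound would read $\gamma\ge1$, whereas $P_1=\sigma(1)$, $\alpha=0$ and
$\eta^{(t)}\equiv1$ give a constant trajectory with $\gamma=0$.}
Logarithms are natural, and $\sigma(z)=1/(1+e^{-z})$.

\paragraph{Model.}
The input equals $e_i\in\mathbb R^d$ with probability $\nu_i>0$, and its label
then equals $1$ with probability $P_i\in[0.6,0.8]$. Write
$\kappa=\nu_{\max}/\nu_{\min}$. The model predicts $\sigma(\theta_i^2)$ on $e_i$,
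so the population loss is
\[
\ell(\theta)=-\sum_{i=1}^d\nu_i
\Bigl(P_i\log\sigma(\theta_i^2)+(1-P_i)\log\bigl(1-\sigma(\theta_i^2)\bigr)\Bigr).
\]
Its minimizers $\theta^*$ are given by $\sigma((\theta_i^*)^2)=P_i$ for all $i$.

\paragraph{Gauss-Newton updates.}
The gradient has entries $2\nu_i\theta_i(\sigma(\theta_i^2)-P_i)$, and the GN
matrix is $H(\theta)=\operatorname{diag}(\nu_i h(\theta_i))$, where
\[
h(w)=4w^2\sigma(w^2)\bigl(1-\sigma(w^2)\bigr)=\frac{w^2}{\cosh^2(w^2/2)}.
\]
With step sizes $\eta^{(t)}\ge0$ and regularization $\alpha\ge0$, step $t$
therefore acts on coordinate $i$ by
\begin{equation}
\label{eq:update}
w\;\longmapsto\;w-\eta^{(t)}\,\frac{2w\,(\sigma(w^2)-P_i)}{h(w)+\alpha/\nu_i}.
\end{equation}
We use this formula only for $w\ne0$, so the convention at $w=\alpha=0$ does not
matter.

\paragraph{Local contraction factor.}
Since $h$ is even, $H_*=H(\theta^*)$ is the same at all minimizers. For a
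non-increasing schedule with limit $\eta^{(\infty)}$, the local contraction
factor is the norm of the limiting update linearized at $\theta^*$:
\begin{equation}
\label{eq:gamma}
\gamma
=\bigl\|I-\eta^{(\infty)}(H_*+\alpha I)^{-1}H_*\bigr\|_2
=\max_i\left|1-\frac{\eta^{(\infty)}\,h(\theta_i^*)}{h(\theta_i^*)+\alpha/\nu_i}\right|.
\end{equation}

\section{Bounded iterates force slow local convergence}
\label{sec:main}

\subsection{The lower bound}
\label{sec:lower}

The following is the theorem of \citet[\S5]{liu2025}, with an explicit constant.

\begin{theorem}
\label{thm:main}
Run Gauss-Newton from $\theta^{(0)}=d^{-1/2}(1,\dots,1)$ with any non-increasing
step sizes and any $\alpha\ge0$. If the iterates are bounded, and in particular
if they converge to a minimizer $\theta^*$, then
\[
\gamma\;\ge\;1-80\sqrt{\log d}\,
\max\left\{\frac1{\sqrt d},\;\frac{\sqrt d}{\kappa}\right\}.
\]
\end{theorem}

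The proof is in \S\ref{app:proof}. The scale $\sqrt{\log d}$ enters as the point
beyond which the curvature $h$ is $O(1/\sqrt d)$. A weight that stays below this
scale must have had a short first step. A weight that goes beyond it must remain
stable where there is almost no curvature. Either way, the step size is limited.
For imbalanced inputs, we recover the polynomial slowdown that
\citet{liu2025} deduce.

\begin{corollary}
\label{cor:steps}
In the setting of Theorem~\ref{thm:main}, let $\kappa=\Omega(d^{1/2+\delta})$
for a fixed $\delta\in(0,1/2]$. For large $d$ and any $\epsilon\in(0,1)$, the
inequality $\gamma^t\le\epsilon$ requires
$t=\Omega\bigl(d^{\delta}\log(1/\epsilon)/\sqrt{\log d}\bigr)$.
\end{corollary}

\noindent\textit{Remark.}
The corollary counts steps of the linearized update along its slowest direction,
which is what $\gamma$ measures. An individual trajectory can be faster. For
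example, if $\alpha=0$, $d\ge3$ and all $P_i$ are equal, a tuned first step lands
exactly on a minimizer.

\subsection{Is the logarithm needed?}
\label{sec:tight}

It is: a weight can jump to order $\sqrt{\log d}$ and still come back.

\begin{proposition}
\label{prop:tight}
Let $d$ exceed a suitable universal constant. For any $\nu$ and any
$P_i\in[0.6,0.8]$, Gauss-Newton started at $d^{-1/2}(1,\dots,1)$ with $\alpha=0$
and $\eta^{(t)}\equiv\frac12\sqrt{(\log d)/d}$ converges to a minimizer, and
$\gamma=1-\frac12\sqrt{(\log d)/d}$.
\end{proposition}

When $\kappa\ge d$, the maximum in Theorem~\ref{thm:main} equals $1/\sqrt d$, so
in that range only the constant can be improved. The proof is in
\S\ref{app:other}.

\section{Discussion}

The lower bound needs no description of how an unstable run diverges. It is
enough to compare the length of a step with the range of the trajectory.
Because this comparison involves one step at a time, it also allows the
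regularization to vary. For $d\ge6$ and arbitrary sequences
$\eta^{(t)},\alpha^{(t)}\ge0$ that keep the iterates bounded, the same proof
gives the bound of Theorem~\ref{thm:main} with
$\inf_t\eta^{(t)}/(1+\alpha^{(t)}/\nu_{\min})$ in place of $1-\gamma$.
Under warm-up or line search, this infimum can be far smaller than the final
value, and the argument then places no limit on the local rate.

\appendix

\section{Proof of the lower bound (Theorem~\ref{thm:main})}
\label{app:proof}

We derive one inequality and evaluate it at one of two points. For $u\ge0$ we
have $\cosh^2u\ge1+u^2\ge\max\{1,2u\}$ and $\cosh^2u\ge u\cdot e^u/2$. Taking
$u=w^2/2$ gives
\begin{equation}
\label{eq:h}
h(w)\le\min\bigl\{w^2,\;1,\;4e^{-w^2/2}\bigr\}.
\end{equation}

\begin{proof}
For $2\le d\le5$ the claimed lower bound is negative, so let $d\ge6$. Put
$a=\alpha/\nu_{\max}$ and $\rho=\max\{1/\sqrt d,\sqrt d/\kappa\}$. Taking a
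coordinate with $\nu_i=\nu_{\min}$ in \eqref{eq:gamma} and using $h\le1$, we get
\begin{equation}
\label{eq:rate}
1-\gamma\le\frac{\eta^{(\infty)}}{1+\kappa a}\le\frac{\eta^{(t)}}{1+\kappa a}
\qquad\text{for every }t.
\end{equation}

Now fix a coordinate $j$ with $\nu_j=\nu_{\max}$, and let
$M=\sup_t|\theta_j^{(t)}|<\infty$. Every step of this coordinate has length at
most $2M$. So whenever $w=|\theta_j^{(t)}|>0$, the update \eqref{eq:update} gives
\[
\eta^{(t)}\,|\sigma(w^2)-P_j|
\le\frac Mw\,\bigl(h(w)+a\bigr)
\le\frac Mw\,(1+\kappa a)\max\Bigl\{h(w),\frac1\kappa\Bigr\}.
\]
Dividing by $1+\kappa a$ and using \eqref{eq:rate},
\begin{equation}
\label{eq:key}
(1-\gamma)\,|\sigma(w^2)-P_j|\;\le\;\frac Mw\,\max\Bigl\{h(w),\frac1\kappa\Bigr\}.
\end{equation}
Both sides are continuous in $w>0$, so \eqref{eq:key} also holds at the supremum
$w=M$.
\begin{itemize}
\item If $M\le\sqrt{\log d}$, take the initial value $w=1/\sqrt d$. Then
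$\sigma(w^2)\le\frac12+\frac1{4d}<0.55$. By \eqref{eq:h}, $h(w)\le1/d$, so the
right side of \eqref{eq:key} is at most $M\rho\le\rho\sqrt{\log d}$.
\item If $M>\sqrt{\log d}$, take $w=M$. Then
$\sigma(w^2)>\frac d{d+1}>0.85$. By \eqref{eq:h}, $h(w)\le4/\sqrt d$, so the
right side of \eqref{eq:key} is at most $4\rho\le4\rho\sqrt{\log d}$.
\end{itemize}
In both cases $|\sigma(w^2)-P_j|\ge1/20$, because $P_j\in[0.6,0.8]$. Hence
$1-\gamma\le80\rho\sqrt{\log d}$.
\end{proof}

\section{Proofs of the remaining statements}
\label{app:other}

\begin{proof}[Proof of Corollary~\ref{cor:steps}]
Theorem~\ref{thm:main} gives $\gamma\ge1-\beta$ with
$0<\beta=O(d^{-\delta}\sqrt{\log d})$. For large $d$ we have $\beta\le1/2$, so
$\gamma^t\ge e^{-2\beta t}$. Thus $\gamma^t\le\epsilon$ forces
$t\ge\log(1/\epsilon)/(2\beta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
We show that the first step lands in an invariant interval to the right of the
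optimum. \citet[Theorem~1]{meng2024} use such an interval for one-dimensional
gradient descent.

Let $L=\frac12\sqrt{\log d}$ and $\eta=L/\sqrt d$. Fix a coordinate, with iterates
$w_t$, label probability $P$, and positive optimum
$w_*=\sqrt{\log(P/(1-P))}\le\sqrt{\log4}$. For $\alpha=0$, the update
\eqref{eq:update} reads
\[
w_{t+1}=w_t-\eta\,\frac{N(w_t)}{2w_t},
\qquad
N(w)=\frac{\sigma(w^2)-P}{\sigma(w^2)(1-\sigma(w^2))}
=(1-P)(1+e^{w^2})-P(1+e^{-w^2}).
\]
Since $w_0=1/\sqrt d$ and $N(0)=2-4P$, we have $w_1=(2P-1+o(1))L$ as
$d\to\infty$, uniformly in $P$. As $2P-1\in[0.2,0.6]$, this puts $w_1$ in
$[w_*,L]$ for large $d$.

For $w_*\le s\le w\le L$ we have $0<N'(s)\le2se^{s^2}\le2w\,d^{1/4}$.
Integrating from $N(w_*)=0$ and using $\eta\,d^{1/4}\le1$ gives
\[
0\le\eta\,\frac{N(w)}{2w}\le\eta\,d^{1/4}(w-w_*)\le w-w_*.
\]
So $(w_t)_{t\ge1}$ is non-increasing and stays in $[w_*,L]$. Its limit is a zero
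of $N$, and hence equals $w_*$. Finally, \eqref{eq:gamma} with $\alpha=0$ gives
$\gamma=1-\eta$.
\end{proof}

\end{document}
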